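# Convex Extension from the Feasible Set with a Single Oracle Call

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for constrained convex optimization evaluate their functions outside the feasible set. If the oracle answers only at feasible points, the functions must first be extended. The McShane–Whitney extension preserves the Lipschitz constant, but each of its values is itself a convex program. This paper determines the cost of a convex extension whose values need one oracle call each. For every compact convex set in dimension $d$, we construct one that multiplies the Lipschitz constant by at most $4d+2$. Earlier constructions lose a factor that depends on the aspect ratio of the set and is unbounded even in the plane. We also prove that no factor below $(d-4)/2$ works for all polytopes. The linear growth comes from requiring exact agreement on the feasible set. If a relative error $\epsilon$ is tolerated there, the factor drops to $\mathcal O(\sqrt{d\log(2d/\epsilon)})$, which is optimal up to the logarithm for polynomially small $\epsilon$.

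## 1 Introduction

Let $\mathbb V$ be a real inner product space of dimension $d$, and let $\mathcal X\subseteq\mathbb V$ be compact and convex. Consider the problem

$$
\begin{aligned}
\text{Minimize:}\quad & f(x)\\
\text{Subject to:}\quad & h_i(x)\le 0\quad\forall i\in\{1,\dots,m\}\\
& x\in\mathcal X
\end{aligned}
$$

with convex Lipschitz functions. Asgari and Neely [1] solve it with $\mathcal O(\epsilon^{-2})$ linear minimizations and subgradient calls. Their subgradients are taken on an auxiliary set $\mathcal Y\supseteq\mathcal X$. For an $L$-Lipschitz function that is available only on $\mathcal X$, their appendix on the choice of $\mathcal Y$ suggests the McShane–Whitney extension [2]:

$$
\tilde f(x)=\inf_{z\in\mathcal X}\{f(z)+L\|x-z\|\}. \tag{1}
$$

They observe that (1) is at least as hard as a projection. It has a second cost, which remains even if all computations involving $\mathcal X$ are free. One value of $\tilde f$ requires minimizing an expression in the unknown function $f$, a task of the same kind as the original problem.

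This paper asks whether a *single* call to the oracle on $\mathcal X$ can produce the value of a convex Lipschitz extension, and how much the Lipschitz constant must then grow. One call always suffices, and the worst-case growth is $\Theta(d)$.

### 1.1 Prior Work

The projection-free method of [3] also queries outside $\mathcal X$ and appeals to convex extension. Lowy [4, Theorem C.1] shows that finitely many nonadaptive local queries do not determine an infimal convolution of the type (1). That result concerns one formula and does not exclude other extensions.

The simplest one-call surrogate is $f(\Pi x)+L\operatorname{dist}(x,\mathcal X)$, where $\Pi$ is the nearest-point map. Surrogates of this kind suffice for regret reductions [5], but they need not be convex. For the unit disk and $f(x)=x_1$, the surrogate outside the disk is $\cos\theta+L(r-1)$ in polar coordinates. Its Hessian is indefinite whenever $\sin\theta\ne0$, for every $L$.

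Convex extensions with one call per value have been built from the gauge of $\mathcal X$. They are used in bandit optimization [6], [7, Section 3.7], following the gauge projections of [8], and recently in oracle lower bounds [9, Appendix A.2]. They query the point where a segment from $x$ to a fixed center enters $\mathcal X$. Their Lipschitz constants grow with the ratio of outer to inner radius. For a thin rectangle this ratio is arbitrarily large, and rounding the set changes the norm in which the constant is measured. To our knowledge, neither a bound depending only on $d$ nor the optimal order was known.

#### 1.1.1 Related Techniques

The pairs $(P,\varphi)$ used below are delta-convex mappings with control functions, in the sense of Veselý and Zajíček [10]. The Steiner point of the intersection of a set with a ball of radius twice the distance is a classical tool for Lipschitz parametrization [11, Chapter 9].

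Bubeck, Klartag, Lee, Li and Sellke [12] bound the movement of the Steiner point by the loss of mean width when chasing nested convex bodies. They also prove its optimality among memoryless rules. Our upper bound uses their comparison with mean width, and Lemma 6 is a version of their memoryless lower bound.

Lemma 4 treats one label at a time, as in the partite construction of Nešetřil and Rödl [13]. It orders a product by the digit reversal familiar from the van der Corput point set. Linearization by an invariant mean is standard [14].

### 1.2 Our Contribution

We give an explicit one-call extension with factor $4d+2$ for every compact convex set, including sets with empty interior. It also converts one stochastic subgradient on $\mathcal X$ into an unbiased stochastic subgradient of the extension.

The main result is a lower bound of the same order for all one-call rules, however irregular. The usual adversary arguments for nested sets cannot give it, because a chaser with memory moves only $\mathcal O(\sqrt{d\log d})$ [12]. We show that four additional coordinates suffice to make memory useless.

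Finally, we separate exact from approximate extension. A self-concordant barrier gives an exactly convex one-call surrogate with factor $\mathcal O(\sqrt{d\log(2d/\epsilon)})$ and relative error $\epsilon$ on $\mathcal X$.

### 1.3 Applications

The point at which our extension calls the oracle does not depend on the function. One joint call therefore serves $f,h_1,\dots,h_m$. When their individual subgradient bounds are known, the algorithm of [1] can be run with $\mathcal Y=\mathbb V$ and one feasible query per iteration. Its guarantees hold with those bounds multiplied by $\mathcal O(d)$.

The extension is affine in $f$, so unbiased noise in function values stays unbiased. This is what bandit and derivative-free methods require.

These statements count calls to the function oracle. Locating the query point requires optimization over $\mathcal X$, so the resulting method is not projection-free.

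### 1.4 Notation

The closed unit ball of the space under discussion is $\mathbb B$. We write $\rho(x)=\operatorname{dist}(x,\mathcal X)$. Inequalities between vectors are coordinatewise.

The support function of a nonempty compact convex set $K$ is $\sigma_K(u)=\max_{z\in K}\langle u,z\rangle$. With $u$ uniform on the unit sphere of $\mathbb V$, put

$$
\operatorname{st}(K)=d\,\mathbb E\{\sigma_K(u)u\},\qquad w(K)=\mathbb E\{\sigma_K(u)\}\ge0 .
$$

By the divergence theorem, the Steiner point $\operatorname{st}(K)$ is the average of $\nabla\sigma_K$ over $\mathbb B$. Hence it belongs to $K$.

## 2 Formulation and Linearization

We normalize the Lipschitz constant to $1$.

**Assumption 1.** The set $\mathcal X$ is known, compact and convex, with diameter $D>0$.

**Assumption 2.** The function $f$ belongs to the class $\mathcal F$ of convex $1$-Lipschitz functions on $\mathcal X$. Given $z\in\mathcal X$, the oracle returns $f(z)$ and an arbitrary $s\in\mathbb B$ such that $f\ge f(z)+\langle s,\cdot-z\rangle$ on $\mathcal X$.

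**Definition 1.** An *exact extension with factor $\lambda$* assigns to each $f\in\mathcal F$ a convex $\lambda$-Lipschitz function $Ef$ on $\mathcal Y=\mathbb V$ that equals $f$ on $\mathcal X$.

An *$\epsilon$-extension with factor $\lambda$* assigns a convex $\lambda$-Lipschitz function $Ef$ on $\mathcal Y=\{x:\rho(x)\le D\}$ with $|Ef-f|\le\epsilon D$ on $\mathcal X$.

Either kind is *one-call* if there are a map $P:\mathcal Y\to\mathcal X$ and functions $\Psi_x$ such that

$$
Ef(x)=\Psi_x\big(f(P(x)),s\big)
$$

for all $x\in\mathcal Y$, all $f\in\mathcal F$, and every valid oracle answer $s$ at $P(x)$.

No regularity of $P$ or $\Psi_x$ is assumed. The bounded choice of $\mathcal Y$ contains the auxiliary ball recommended in [1]. We treat exact extensions as having $\epsilon=0$.

**Lemma 1 (Linearization).**

(a) *Let $\mathcal U$ be convex, $P:\mathcal U\to\mathcal X$ and $\varphi:\mathcal U\to\mathbb R$. If $\langle g,P\rangle+\varphi$ is convex for every $g\in\mathbb B$, then $f\circ P+\varphi$ is convex for every $f\in\mathcal F$.*

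(b) *If a one-call extension of either kind exists, then one of the form*

$$
Ef(x)=f(P(x))+\varphi(x) \tag{2}
$$

*exists with the same $\lambda$ and $\epsilon$.*

*Proof.* See Appendix A. ∎

### 2.1 Intuition

By Lemma 1, we need a retraction $P$ onto $\mathcal X$ and a function $\varphi$ whose convexity outweighs the bending of $P$. For the Steiner point of a set that varies concavely, minus $d$ times $w$ has this property.

For the lower bound, take a set that is very long in some directions, with cross-sections that grow along them. A bounded convex function is almost nonincreasing along a long ray. So $P$ must select a point from each cross-section, and the change in $\varphi$ must pay for the movement of that point. This is nested convex body chasing, except that $P$ can use its position along the long directions as memory. Most of the proof is devoted to removing that memory.

## 3 The New Extension

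> **Algorithm 1** One-Call Convex Extension
>
> **Require:** A point $x\in\mathbb V$.
> 1. $K\gets\mathcal X\cap(x+2\rho(x)\mathbb B)$
> 2. $P(x)\gets\operatorname{st}(K)$
> 3. $\varphi(x)\gets(4d+2)\rho(x)-d\,w(K)$
> 4. Call the oracle at $P(x)$.
> 5. **Return** $Ef(x)=f(P(x))+\varphi(x)$.

**Theorem 1 (Exact extension).** *Under Assumptions 1 and 2, Algorithm 1 is an exact one-call extension with factor $\lambda=4d+2$.*

*Moreover, for each $x$ there are a linear map $J$ and a vector $q$, independent of $f$, with the following property. If $\mathbb E\{s\}$ is a subgradient of $f$ at $P(x)$ and $\mathbb E\{\|s\|^2\}\le1$, then $J^\top s+q$ has mean in $\partial(Ef)(x)$ and second moment at most $4\lambda^2$.*

**Theorem 2 (Lower bound).** *Let $d\ge5$ and $\lambda<(d-4)/2$. There is a polytope in $\mathbb V$ that has no exact one-call extension with factor $\lambda$.*

**Theorem 3 (Approximate extension).** *There are absolute constants $C,c>0$ such that the following hold.*

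(a) *For $0<\epsilon\le1$, every $\mathcal X$ has a one-call $\epsilon$-extension with factor $C\sqrt{d\log(2d/\epsilon)}$.*

(b) *For $d\ge3$ and $\epsilon\le c\,d^{-10}$, there is a polytope on which every one-call $\epsilon$-extension has factor at least $\sqrt{\lfloor d/3\rfloor}-3$.*

Theorems 1 and 2 are proved below, and Theorem 3 in Appendix A.1.

**Remark 1.** After Lemma 1, the lower bounds use (2) only for linear $f$. They therefore also hold for every rule $Ef(x)=\int f\,d\mu_x+\varphi(x)$, where the $\mu_x$ are probability measures on $\mathcal X$ independent of $f$. One takes $P(x)$ to be the barycenter of $\mu_x$. Thus averaging over any number of query points does not help.

### 3.1 Extension Analysis

We first treat the radius in Line 1 as a free variable. The next lemma then removes it.

**Lemma 2.** *Let $\tau\ge0$ be convex on a convex set $\mathcal U$, with $2\tau\le\bar r\le\infty$. Let $G$ be convex on $\{(x,r)\in\mathcal U\times\mathbb R:\tau(x)\le r\le\bar r\}$. Suppose that $\kappa\ge0$ and*

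$$
G(x,r)\ge G(x,\tau(x))-\kappa r/2\qquad\text{whenever }2\tau(x)\le r\le\bar r .
$$

*Then $x\mapsto G(x,2\tau(x))+2\kappa\tau(x)$ is convex on $\mathcal U$.*

*Proof.* Let $2\tau(x)\le r'<r$. By convexity, the slope of $G(x,\cdot)$ over $[r',r]$ is at least its slope over $[\tau(x),r]$. The latter is at least $-\kappa$, because $r-\tau(x)\ge r/2$. Thus the convex function $\hat G(x,r)=G(x,r)+\kappa r$ is nondecreasing in $r$ for $r\ge2\tau(x)$.

For a convex combination $x=\sum_j\alpha_jx_j$, it follows that

$$
\hat G(x,2\tau(x))\le\hat G\Big(x,\sum_j2\alpha_j\tau(x_j)\Big)\le\sum_j\alpha_j\hat G(x_j,2\tau(x_j)).\qquad∎
$$

*Proof of Theorem 1.* For $r\ge\rho(x)$, let $K(x,r)=\mathcal X\cap(x+r\mathbb B)$. The set $\{(x,r,z):z\in K(x,r)\}$ is convex, so $\sigma_{K(x,r)}(u)$ is concave in $(x,r)$. Fix $g\in\mathbb B$ and define

$$
G(x,r)=\langle g,\operatorname{st}(K(x,r))\rangle-d\,w(K(x,r))
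=-d\,\mathbb E\big\{(1-\langle g,u\rangle)\,\sigma_{K(x,r)}(u)\big\}.
$$

The weight $1-\langle g,u\rangle$ is nonnegative, so $G$ is convex.

We have $\sigma_{K(x,r)}(u)\le\langle u,x\rangle+r$, $\mathbb E\{u\}=0$ and $d\,\mathbb E\{uu^\top\}=I$. These give

$$
G(x,r)\ge\langle g,x\rangle-dr .
$$

Since $K(x,\rho(x))=\{\Pi x\}$, we also have

$$
G(x,\rho(x))=\langle g,\Pi x\rangle\le\langle g,x\rangle+\rho(x).
$$

Lemma 2 therefore applies with $\tau=\rho$, $\bar r=\infty$ and $\kappa=2d+1$. It shows that $\langle g,P\rangle+\varphi$ is convex. By Lemma 1(a), $Ef$ is convex.

For $x\in\mathcal X$, Line 1 gives $K=\{x\}$, so $Ef(x)=f(x)$. For all $x$, we have $Ef(x)\le\max_{\mathcal X}f+\lambda\rho(x)$. A convex function on $\mathbb V$ bounded above by a constant plus $\lambda\|x\|$ has all its subgradients in $\lambda\mathbb B$. Hence $Ef$ is $\lambda$-Lipschitz.

Applying this to linear $f$ shows that $P$ and $\varphi$ are $\lambda$-Lipschitz. By Rademacher's theorem, we can take $(J,q)$ to be a limit of their derivatives along points of differentiability tending to $x$. Then $\|J\|,\|q\|\le\lambda$. Subdifferentials have closed graphs, so

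$$
J^\top g+q\in\partial(\langle g,P\rangle+\varphi)(x)\qquad\forall g\in\mathbb B .
$$

Take $g=\mathbb E\{s\}\in\mathbb B$. The function $f(P(x))+\langle g,P(\cdot)-P(x)\rangle+\varphi(\cdot)$ lies below $Ef$ and touches it at $x$. Thus $J^\top g+q\in\partial(Ef)(x)$. The moment bound follows from the triangle inequality. ∎

### 3.2 Lower Bound Analysis

The first step encodes a monotone family of sets as cross-sections of one polytope.

**Lemma 3 (Encoding).** *Let $n+k\le d$, let $\mathcal A\subseteq\{1,\dots,S\}^k$ be nonempty, and let $\Lambda\ge2$. For $a\in\mathcal A$, let $K_a$ be a nonempty polytope in the unit ball of $\mathbb R^n$, with $K_a\subseteq K_b$ whenever $a\le b$.*

*There is a polytope $\mathcal X$ of diameter $D\le2+2\sqrt k\Lambda^{S+1}$ with the following property. Any one-call extension on $\mathcal X$ with factor $\lambda$ and $\epsilon D\le1$ yields $p_a\in\mathbb B$ and $\varphi_a\in\mathbb R$ such that*

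$$
\operatorname{dist}(p_a,K_a)\le\eta,\qquad|\varphi_a|\le\lambda\operatorname{dist}(0,K_a)+\epsilon D, \tag{3}
$$

$$
\|p_a-p_b\|\le\varphi_a-\varphi_b+\eta\qquad\text{for }a\le b, \tag{4}
$$

*where $\eta=2k(\lambda+3)/\Lambda$.*

*Proof.* Identify a subspace of $\mathbb V$ with $\mathbb R^n\times\mathbb R^k$. Put $\theta_a=(\Lambda^{a_1},\dots,\Lambda^{a_k})$ and

$$
\mathcal X=\operatorname{conv}\bigcup_{a\in\mathcal A}K_a\times\big(\theta_a+[0,\Lambda^{S+1}]^k\big).
$$

The diameter bound holds, and $D\ge1$. By Lemma 1(b), assume the extension has the form (2). Let $x_a=(0,\theta_a)$, let $p_a$ be the $\mathbb R^n$ component of $P(x_a)$, and let $\varphi_a=\varphi(x_a)$. Since $\varphi=E0$ and $\rho(x_a)\le\operatorname{dist}(0,K_a)$, the second part of (3) holds.

For $g\in\mathbb B$, the function

$$
H_g(x)=\langle g,P(x)-x\rangle+\varphi(x)
$$

is convex and $(\lambda+1)$-Lipschitz, and $|H_g|\le1$ on $\mathcal X$. Hence $|H_g(x)|\le\lambda+2$ whenever $\rho(x)\le1$. Subtracting $H_{-g}$ from $H_g$ gives $\|P(x_a)-x_a\|\le\lambda+2$. So the $j$th coordinate of $P(x_a)$ in $\mathbb R^k$ is at most $(\lambda+3)\Lambda^{a_j}$.

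Write $P(x_a)$ as a convex combination of points of the sets generating $\mathcal X$. By Markov's inequality, the indices $b$ with $b_j>a_j$ carry weight at most $(\lambda+3)/\Lambda$. Thus all but $\eta/2$ of the weight is on indices $b\le a$, for which $K_b\subseteq K_a$. This proves the first part of (3).

Now let $a\le b$. The point $x'=x_a+\Lambda(x_b-x_a)$ lies in $\{0\}\times(\theta_a+[0,\Lambda^{S+1}]^k)$, so $\rho(x')\le1$. Convexity gives

$$
H_g(x_b)\le H_g(x_a)+\frac{H_g(x')-H_g(x_a)}{\Lambda}\le H_g(x_a)+\eta .
$$

For $g\in\mathbb R^n\times\{0\}$, this reads $\langle g,p_b-p_a\rangle\le\varphi_a-\varphi_b+\eta$. Maximizing over such $g\in\mathbb B$ proves (4). ∎

For the rest of this section, set $n=d-4$ and assume:

**(H)** Every polytope in $\mathbb V$ has an exact one-call extension with factor $\lambda$.

A *state* is a pair $v=(p,\varphi)\in\mathbb R^n\times\mathbb R$. Write

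$$
(p,\varphi)\preceq(p',\varphi')\quad\text{if}\quad\|p-p'\|\le\varphi-\varphi' .
$$

For a nonempty polytope $K$ in the unit ball of $\mathbb R^n$, define the compact convex set

$$
\mathcal C(K)=\{(p,\varphi):p\in K,\ |\varphi|\le\lambda\operatorname{dist}(0,K)\}.
$$

**Definition 2.** Fix a finite family $\mathcal K$ of such polytopes.

- A *pattern* is a finite set $Z$ with two linear orders and a label $K_z\in\mathcal K$ for each $z\in Z$.
- A *window* is a nonempty intersection of an interval of the first order with an interval of the second. For a window $A$, put $K_A=\operatorname{conv}\bigcup_{z\in A}K_z$.
- A *solution* assigns a state $v(A)\in\mathcal C(K_A)$ to every window, with $v(A)\preceq v(A')$ whenever $A\subseteq A'$.
- A collection of compact convex sets $C_K\subseteq\mathcal C(K)$, $K\in\mathcal K$, is *feasible* if every pattern has a solution with $v(\{z\})\in C_{K_z}$ for all $z$.

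One can picture a pattern as labeled points in the plane, with windows cut out by axis-parallel rectangles. The solutions of a given pattern that respect $(C_K)$ form a compact convex set.

Under (H), the collection $C_K=\mathcal C(K)$ is feasible. To see this, rank the points of a pattern from $1$ to $S=|Z|$ in each order. Let $l_j$ and $r_j$ be the smallest and largest ranks of a window $A$ in order $j$, and set

$$
a(A)=(S+1-l_1,\ r_1,\ S+1-l_2,\ r_2).
$$

A window contains every point whose ranks lie in these two ranges. Hence $a(A)\le a(A')$ if and only if $A\subseteq A'$. Apply Lemma 3 with $k=4$ and $\epsilon=0$. A subsequential limit of the resulting states as $\Lambda\to\infty$ is a solution.

The next lemma removes the memory. It shows that all points with a given label can be assigned one common state.

**Lemma 4 (Pinning).** *Let $(C_K)$ be feasible and let $K^*\in\mathcal K$. There is $v^*\in C_{K^*}$ such that the collection stays feasible when $C_{K^*}$ is replaced by $\{v^*\}$.*

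*Proof.* All solutions in this proof respect $(C_K)$. Fix a pattern $Z$, and let $W$ be its set of points labeled $K^*$. We first find a solution that is constant on the singletons of $W$. We may assume $W\ne\emptyset$.

For an integer $M\ge1$, let $Z_M\subseteq Z^M$ consist of the strings with at most one entry outside $W$. A string receives the label of that entry if there is one, and the label $K^*$ otherwise. The first order on $Z_M$ compares two strings at their *leftmost* difference, using the first order of $Z$. The second compares them at their *rightmost* difference, using the second order of $Z$.

For $j\le M$ and $\omega\in W^M$, let $\iota_{j,\omega}(z)$ be the string $\omega$ with its $j$th entry replaced by $z$. This map preserves labels. If $A=I_1\cap I_2$ is a window of $Z$, then

$$
\iota_{j,\omega}(A)=\{\zeta:\zeta_{<j}=\omega_{<j},\ \zeta_j\in I_1\}\cap\{\zeta:\zeta_{>j}=\omega_{>j},\ \zeta_j\in I_2\}.
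$$

The two sets on the right are intervals in the respective orders of $Z_M$. So $\iota_{j,\omega}(A)$ is a window.

Let $v_M$ be a solution of $Z_M$. Each map $A\mapsto v_M(\iota_{j,\omega}(A))$ is a solution of $Z$. So is the average $\bar v_M$ of these maps over uniform $j$ and $\omega$.

For $z\in W$, let $N_z(\omega)$ count the entries of $\omega$ equal to $z$. Then

$$
\bar v_M(\{z\})=\mathbb E_\omega\left\{\frac{|W|N_z(\omega)}{M}\,v_M(\{\omega\})\right\}.
$$

The factor $|W|N_z/M$ has mean $1$ and variance $(|W|-1)/M$, and all states have norm at most $1+\lambda$. Therefore

$$
\big\|\bar v_M(\{z\})-\mathbb E_\omega\{v_M(\{\omega\})\}\big\|\le(1+\lambda)\sqrt{|W|/M}\qquad\forall z\in W .
$$

A subsequential limit of $\bar v_M$ is a solution that is constant on the singletons of $W$.

Let $F(Z)$ be the set of $v\in C_{K^*}$ for which some solution of $Z$ gives state $v$ to every point labeled $K^*$. It is compact, and we have shown that it is nonempty. Given finitely many patterns $Z^{(i)}$, place them one after another in both orders to form a pattern $Z$. Every window of $Z^{(i)}$ is a window of $Z$, so $F(Z)\subseteq\bigcap_iF(Z^{(i)})$. By the finite intersection property, some $v^*$ belongs to $F(Z)$ for every pattern. ∎

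**Lemma 5.** *Under (H), one can assign a state $v(K)\in\mathcal C(K)$ to every nonempty polytope $K$ in the unit ball of $\mathbb R^n$ so that $v(K)\preceq v(K')$ whenever $K\subseteq K'$.*

*Proof.* By Tychonoff's theorem, it suffices to treat a finite family $\mathcal K$. List it as $K_1,K_2,\dots$ with subsets before supersets. Suppose that $v_1,\dots,v_{j-1}$ have been chosen and that the collection

$$
C_{K_i}=\{v_i\}\quad(i<j),\qquad C_{K_i}=\mathcal C(K_i)\quad(i\ge j)
$$

is feasible. This holds for $j=1$. We claim that feasibility persists when $C_{K_j}$ is reduced to

$$
C'=\{v\in\mathcal C(K_j):v_i\preceq v\text{ whenever }K_i\subsetneq K_j\}.
$$

Given a pattern, replace each point labeled $K_j$ by a block that is consecutive in both orders. The block has one point for each label $K_i\subseteq K_j$, including $K_j$ itself. Each window $A$ of the original pattern expands to a window with the same hull $K_A$. A solution of the enlarged pattern therefore gives a solution of the original one.

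In that solution, a point labeled $K_j$ receives the state of its block. The block contains a singleton with state $v_i$ for each $K_i\subsetneq K_j$, so this state lies in $C'$. This proves the claim.

Lemma 4 now replaces $C'$ by a single state $v_j\in C'$, which completes the induction. ∎

**Lemma 6.** *An assignment as in Lemma 5 requires $\lambda\ge n/2$.*

*Proof.* Fix $0<\gamma\le1/20$. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^n$ such that

$$
Q=\{z:\langle u_i,z\rangle\le1\ \ \forall i\}\subseteq(1+\gamma)\mathbb B .
$$

For $b\in\mathbb R^N$, put $K(b)=\{z:\langle u_i,z\rangle\le b_i\ \forall i\}$. Consider the parameters

$$
b_i(y,t)=\langle u_i,y\rangle+t,\qquad\|y\|\le\tfrac13,\quad2\gamma\le t\le\tfrac13+2\gamma .
$$

If $\|b-b(y,t)\|_\infty<2\gamma$, then $y\in K(b)\subseteq y+(t+2\gamma)Q\subseteq\mathbb B$. Thus $(p(b),\varphi(b))=v(K(b))$ is defined on this open set of vectors $b$.

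For each $g\in\mathbb B$, the function $\langle g,p\rangle+\varphi$ is bounded and coordinatewise nonincreasing, hence Lebesgue measurable. Convolve $p$ and $\varphi$ with a smooth probability density supported in $(-\gamma,\gamma)^N$. The resulting smooth functions $\tilde p,\tilde\varphi$ are still monotone for $\preceq$. Therefore

$$
\|\partial_i\tilde p\|\le-\partial_i\tilde\varphi\qquad\forall i\le N .
$$

Evaluating at $b(y,t)$ and applying the chain rule gives

$$
\operatorname{div}_y\tilde p=\sum_i\langle u_i,\partial_i\tilde p\rangle\le-\sum_i\partial_i\tilde\varphi=-\partial_t\tilde\varphi . \tag{5}
$$

Since $p(b)\in K(b)$, we have $\|\tilde p-y\|\le(t+\gamma)(1+\gamma)$. The ball $\|y\|\le1/3$ has surface-to-volume ratio $3n$. By the divergence theorem, the average of $\operatorname{div}_y\tilde p$ over this ball is at least

$$
n-3n(t+\gamma)(1+\gamma).
$$

At $t=2\gamma$, every set entering the convolution contains $y$, so $\tilde\varphi\le\lambda/3$. At $t=1/3+2\gamma$, every such set contains $0$, so $\tilde\varphi=0$. Average (5) over $y$, integrate over $t$, and let $\gamma\to0$. The result is

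$$
\frac n6=\int_0^{1/3}(n-3nt)\,dt\le\frac\lambda3 .\qquad∎
$$

*Proof of Theorem 2.* By Lemmas 5 and 6, hypothesis (H) implies $\lambda\ge(d-4)/2$. So (H) fails for every smaller $\lambda$. ∎

## 4 Conclusions and Open Problems

A convex Lipschitz function on any compact convex set has a convex extension that costs one feasible oracle call per value. The best worst-case factor in the Lipschitz constant lies between $(d-4)/2$ and $4d+2$. With polynomially small error on the set, its order is $\sqrt d$ up to a factor $\sqrt{\log d}$.

Our lower bound does not cover rules that combine several calls nonlinearly or adaptively. Formula (1) attains factor $1$ with unlimited access to $f$, and we do not know whether a bounded number of calls can attain $o(d)$. The polytopes of Theorem 2 come from a compactness argument, with no useful bound on their size. It would be interesting to find the optimal exact factor for polytopes with few facets, such as the flow polytopes used in [1].

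## Appendix A Remaining Proofs

*Proof of Lemma 1.* (a) Formula (1) extends $f$ to a convex $1$-Lipschitz function on $\mathbb V$. Hence $f$ is a supremum of affine functions with slopes in $\mathbb B$, and $f\circ P+\varphi$ is a supremum of convex functions.

(b) Fix $x$, a real number $\alpha$, and $s,s'\in\mathbb B$. For the function

$$
f(z)=\alpha+\max\{\langle s,z-P(x)\rangle,\langle s',z-P(x)\rangle\},
$$

both $(\alpha,s)$ and $(\alpha,s')$ are valid answers at $P(x)$. So $\Psi_x$ depends only on $\alpha$. Write $\Psi_x(\alpha)=\alpha+\chi_x(\alpha)$. Applying the extension to constant functions shows that $|\chi_x|\le\lambda\rho(x)+\epsilon D$.

Since $\mathbb R$ is an abelian group, the bounded functions on $\mathbb R$ admit a positive, translation-invariant linear functional $\mathfrak m$ with $\mathfrak m(1)=1$ [14]. Put $\varphi(x)=\mathfrak m(\chi_x)$. For every real $t$, the function

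$$
x\mapsto E(f+t)(x)-t=f(P(x))+\chi_x\big(f(P(x))+t\big)
$$

is convex, $\lambda$-Lipschitz, and within $\epsilon D$ of $f$ on $\mathcal X$. These properties are linear inequalities among finitely many values, so they survive the application of $\mathfrak m$ in the variable $t$. The resulting function is (2). ∎

### A.1 Proof of Theorem 3

*Part (a).* Scale so that $D=1$. We may assume that $\mathcal X$ has nonempty interior. Otherwise we work in its affine hull and compose with the orthogonal projection onto that hull, which is affine and nonexpansive.

We use the following result [15, 16]. The interior of the cone $\{(tz,t):z\in\mathcal X,\ t\ge0\}$ carries a convex $C^3$ barrier $B$, with a parameter $1\le\nu\le d+1$, such that

$$
B(\alpha\,\cdot)=B(\cdot)-\nu\ln\alpha\quad(\alpha>0),\qquad|B'''[h,h,k]|\le2B''[h,h]\sqrt{B''[k,k]} .
$$

Such a barrier is nonincreasing along directions in the cone. Put $b(z)=B(z,1)$, normalized so that $\min b=b(z_0)=0$. Then

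$$
b(z+\alpha(z_0-z))\le B(\alpha z_0,\alpha)=\nu\ln(1/\alpha)\qquad\forall z\in\mathcal X,\ 0<\alpha\le1 . \tag{6}
$$

Set $r_0=(\epsilon/48)^2/\nu$, $A=\nu\ln(1/r_0)$ and $M=6\sqrt A$.

**Step 1: a convex pair.** For $y\in\mathbb V$ and $t>0$, let

$$
\psi(y,t)=\min_\xi\Big\{B(\xi,t)+\frac A2\|\xi-y\|^2\Big\}.
$$

The minimizer $\xi(y,t)$ satisfies $\nabla_\xi B+A(\xi-y)=0$, and it is $C^2$ by the implicit function theorem.

Move $(y,t)$ along a line, and write $h=(\dot\xi,\dot t)$ and $k=(\ddot\xi,0)$. Differentiating the optimality condition twice and pairing with $\ddot\xi$ gives

$$
B''[k,k]+A\|\ddot\xi\|^2=-B'''[h,h,k]\le2B''[h,h]\sqrt{B''[k,k]} .
$$

Completing the square yields $\sqrt A\,\|\ddot\xi\|\le B''[h,h]$. The optimality condition also gives

$$
\ddot\psi=B''[h,h]+A\|\dot\xi-\dot y\|^2 .
$$

Hence $\langle g,\xi\rangle+\psi/\sqrt A$ is convex for every $g\in\mathbb B$. Define

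$$
z(x,r)=r\,\xi(x/r,1/r)\in\mathcal X,\qquad\Phi(x,r)=r\,\psi(x/r,1/r)/\sqrt A .
$$

Perspectives of convex functions are convex, so $G=\langle g,z\rangle+\Phi$ is convex on $\mathbb V\times(0,\infty)$.

**Step 2: size estimates.** By homogeneity, $\psi(x/r,1/r)=\nu\ln r+\mu(x,r)$, where

$$
\mu(x,r)=\min_z\Big\{b(z)+\frac{A\|z-x\|^2}{2r^2}\Big\},
$$

and $z(x,r)$ is the minimizer. Suppose $\rho(x)+r_0\le r\le6$. Then $|\nu\ln r|\le A$.

Test the minimum at $\Pi x+\alpha(z_0-\Pi x)$ with $\alpha=\min\{r,1\}$. This point is within $2r$ of $x$, so (6) gives $0\le\mu\le3A$. Consequently $\|z(x,r)-x\|\le\sqrt6\,r$ and $|\Phi(x,r)|\le4\sqrt A\,r$. Since $A\ge2$,

$$
\|z(x,r)-x\|+|\Phi(x,r)|\le Mr . \tag{7}
$$

**Step 3: the extension.** Let $\mathcal U=\{\rho\le2\}$ and $\tau=\rho+r_0$. By (7), $|G(x,r)-\langle g,x\rangle|\le Mr$. So Lemma 2 applies with $\bar r=6$ and $\kappa=3M$. Put

$$
P(x)=z(x,2\tau(x)),\qquad\varphi(x)=\Phi(x,2\tau(x))+6M\tau(x).
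$$

By Lemma 1(a), $Ef=f\circ P+\varphi$ is convex on $\mathcal U$. On $\mathcal X$, inequality (7) gives

$$
0\le Ef-f\le8Mr_0\le48\sqrt{\nu r_0}=\epsilon .
$$

On $\mathcal U$ we have $0\le\varphi\le8M\tau\le24M$, so the values of $Ef$ lie in an interval of length $1+24M$. The unit ball around each point of $\mathcal Y$ lies in $\mathcal U$. By convexity, $Ef$ is $(1+24M)$-Lipschitz on $\mathcal Y$. This factor is $\mathcal O(\sqrt{\nu\log(2\nu/\epsilon)})$, which proves (a).

*Part (b).* Let $n=\lfloor d/3\rfloor$. We may assume $\lambda\le n$. Index the faces of the cube $[-n^{-1/2},n^{-1/2}]^n$ by

$$
\mathcal A=\{(2,2),(2,1),(1,2)\}^n\subseteq\{1,2\}^{2n}.
$$

The three symbols mean that a coordinate is free, at its upper end, or at its lower end, respectively. This family is monotone.

Apply Lemma 3 with $k=2n$, $S=2$ and $\Lambda=32n^3$. Then $\eta\le1/(2n)$ and $D=\mathcal O(n^{10})$. For a small enough absolute constant $c$, we have $\epsilon D\le1$.

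Start with the index $a^0$ of the full cube. Obtain $a^i\le a^{i-1}$ by fixing coordinate $i$ at an end farthest from the $i$th coordinate of $p_{a^{i-1}}$. By (3),

$$
\|p_{a^i}-p_{a^{i-1}}\|\ge n^{-1/2}-\eta .
$$

Summing (4) over $i$ and using (3) once more gives

$$
\sqrt n-2n\eta\le\varphi_{a^n}-\varphi_{a^0}\le\lambda+2 .
$$

Therefore $\lambda\ge\sqrt n-3$. ∎
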